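\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\NREG}{\boldsymbol{NREG}_T}
\newcommand{\CREG}{\overline{\boldsymbol{NREG}}_T}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ut}{\underline{\tau}}
\newcommand{\cp}{\operatorname{cap}}

\begin{document}

\title{Online Distributed Non-convex Optimization with Heavy-Tailed Gradients: Minimax Regret for Every Variation Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how well a network of $N$ agents can follow the stationary points of a smooth non-convex objective that changes with time. In each round, an agent sees one stochastic gradient of its own cost, whose noise has only a $p$-th moment, $1<p\le2$. The change is described by a variation profile, which gives the total variation of the objective on the ball of each radius. For every profile, we prove a high probability bound on the dynamic regret and a lower bound for all algorithms. At constant confidence, they determine the dimension-free minimax regret up to an absolute constant, on every fixed connected undirected graph and on the worst $B$-strongly connected sequences. Only one radius matters, namely the initial gap divided by the target accuracy. Hence sublinear regret is possible exactly when the variation on each fixed ball is sublinear. If only the total variation $V_T$ of the gradients is bounded, as for a moving target, the leading term is $T^{\frac{2p-1}{4p-3}}(V_T/N)^{\frac{2p-2}{4p-3}}$. In contrast, clipped gradient descent can have linear regret with $V_T=\mathcal O(\log T)$. Finally, for bounded gradients, we attain the rates for function variation and gradient variation without knowing either quantity.
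\end{abstract}

\section{Introduction}

In online distributed optimization, a group of agents follows the solution of a problem that changes with time. Each agent sees only its own part of the objective and talks only to its neighbors. Target tracking by a sensor network is the standard application \cite{SJ}. The available gradients are noisy, often with heavy tails \cite{Zhang}, and a target can be tracked only once. Guarantees should therefore hold with high probability.

Two neighboring problems are well understood. The first has a non-convex objective that does not change. In \cite{Carmon,Arjevani,Zhang}, its oracle complexity is found for exact, finite-variance and heavy-tailed gradients. In \cite{LuDeSa,Tyurin}, the cost of the network is identified. Near-optimal decentralized rates under heavy-tailed noise are obtained in expectation in \cite{Wang} and with high probability in \cite{Armacki}. The second problem has a changing objective that is convex. In \cite{Besbes}, its minimax regret is found under a budget on the variation of the function values. In \cite{Aggarwal}, it is found under heavy-tailed noise and a budget on the path length.

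Much less is known when the objective is both non-convex and changing. In \cite{Hazan}, squared gradient norms of time-averaged losses are used as a regret. In \cite{Iwakiri}, tracking bounds are given when the function values change at a bounded rate. The closest work is that of Yang, Lu and Wang \cite{YLW}. Assuming bounded states and gradients, they prove that distributed clipped gradient descent has regret
\begin{equation}\label{old}
\mathcal O\big(T^{\frac{1+p}{2p}}(1+D_T+\log\tfrac1\delta)\big)
\end{equation}
with probability $1-\delta$, where $D_T$ is the total variation of the objective in the supremum norm.

This leaves two questions. First, (\ref{old}) is sublinear only if $D_T=o(T^{\frac{p-1}{2p}})$, and we know of no lower bound to compare it with. Second, $D_T$ is a supremum over the whole space, and for a square loss it is infinite as soon as the target moves. The natural substitute is the total variation $V_T$ of the gradients, which is controlled by the path length of the target. However, descent arguments pay for changes of function values, and a small change of slope is a large change of value far away. It is thus unclear which kinds of drift can be tracked at all.

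We answer both questions. The contributions are as follows.

1. Let $D(R)$ bound the total variation on the ball of radius $R$. Up to constant factors, a regret of $T\eps^2$ is attainable if and only if
\begin{equation}\label{Theta}
T\ \ge\ \Theta(\eps):=\frac{L\big(\Delta+D(\Delta/\eps)\big)}{\eps^2}\Big(\tau+\frac1N\Big(\frac\sigma\eps\Big)^{\frac p{p-1}}\Big)
\end{equation}
or $\eps^2\ge L\Delta$. Here $L$ is the smoothness, $\Delta$ the gap at the starting point, $\sigma$ the noise level and $\tau$ the time needed to cross the network. The function $D$ is arbitrary, and no bound on states, gradients or heterogeneity is assumed. Corollary \ref{cor:minimax} gives the precise statement and its condition on the network. In particular, for $p=2$ the order $T^{3/4}(1+D_T)$ in (\ref{old}) becomes $\sqrt{T(1+D_T)}$.

2. Under gradient variation the minimax regret has different exponents: $T^{1/3}V_T^{2/3}$ without noise and $T^{3/5}(V_T/N)^{2/5}$ for $p=2$. The lower bound holds even when a fixed function is perturbed only by linear terms. It uses a new gated chain, in which one small tilt forces the agents to solve a whole non-convex problem again.

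3. Our algorithm returns to its starting point when it has seen more descent than a fixed objective could supply. Descent alone does not suffice: the algorithm of \cite{YLW} can have linear regret with $V_T=\mathcal O(\log T)$, for any bounded step sizes and any clipping levels.

4. For bounded gradients, a second algorithm attains the better of the rates for $D_T$ and $V_T$ without knowing $D_T$, $V_T$ or $\delta$.

Several tools are borrowed. Restarts and lower bounds built from independent epochs appear in \cite{Besbes}, and network-wide minibatches in \cite{LuDeSa,Tyurin}. The vector median is due to Nemirovski and Yudin \cite{NY}. Zero-chains and their Bernoulli oracles come from \cite{Carmon,Arjevani}, and zero-sum masks from secure aggregation \cite{Bonawitz}. The adaptive rule follows Lepski's method \cite{Lepski}.

\textbf{Notations}: We write $[n]=\{1,\dots,n\}$ and $q=p/(p-1)$. The norm $\|\cdot\|$ is Euclidean. The letters $c,C,C_1,C_2$ denote positive absolute constants, which do not depend even on $p$.

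Section \ref{Sec2} gives the model and the algorithm. Section \ref{Sec3} states the results, Section \ref{Sec4} treats two examples, and Section \ref{Sec5} concludes. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{Sec2}

\subsection{Online Distributed Optimization with a Variation Profile}

In round $t\in[T]$, agent $i\in[N]$ selects a state $x_{i,t}\in\R^d$ and observes $\nabla f_{i,t}(x_{i,t})+\xi_{i,t}$. It then sends messages along the edges of a directed graph $\mathcal G_t$. The differentiable costs $f_{i,t}$ and the graphs are fixed in advance. The global objective and the dynamic regret are
\begin{equation*}
f_t=\frac1N\sum_{i=1}^Nf_{i,t},\qquad \NREG=\frac1N\sum_{i=1}^N\sum_{t=1}^T\|\nabla f_t(x_{i,t})\|^2 .
\end{equation*}
This is the regret of \cite{YLW}, with sums over agents replaced by averages.

\begin{assu}\label{a1}
Given the past and the states of round $t$, the vectors $\xi_{1,t},\dots,\xi_{N,t}$ are independent, have mean zero and satisfy $\E\|\xi_{i,t}\|^p\le\sigma^p$, where $p\in(1,2]$ and $\sigma\ge0$.
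\end{assu}

\begin{assu}\label{a2}
For every $t$, the gradient $\nabla f_t$ is $L$-Lipschitz and $f_t(0)-\inf f_t\le\Delta$.
\end{assu}

Assumption \ref{a2} gives $\|\nabla f_t(0)\|^2\le2L\Delta$. Staying at the origin thus has regret at most $2L\Delta T$.

For $s<t$, we say that $(j,s)$ \emph{reaches} $(i,t)$ if a message can travel from $j$ to $i$ in rounds $s,\dots,t-1$, using at most one edge per round. An \emph{algorithm} chooses $x_{i,t}$ as a measurable function of a shared random seed and of the observations made at the pairs that reach $(i,t)$.

\begin{assu}\label{a3}
For an integer $\tau\ge1$, the pair $(j,s)$ reaches $(i,s+\tau)$ for all $i,j,s$.
\end{assu}

Let $\ut\le\tau$ be the least $u\ge1$ such that, for some $i$ and $s$, every $(j,s)$ reaches $(i,s+u)$. On a fixed connected undirected graph, $\tau$ can be taken as the diameter and $\ut$ is the radius. The $B$-strongly connected sequences of \cite{YLW} satisfy Assumption \ref{a3} with $\tau=(N-1)B$. Among them, a directed cycle with $N\ge3$ that is active once in every $B$ rounds has $\ut=(N-2)B+1$. In both cases $\ut\ge\tau/2$.

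To measure the change of the objective, let
\begin{equation*}
\nu_t(R)=\sup_{\|x\|,\|y\|\le R}\big\{(f_t-f_{t-1})(x)-(f_t-f_{t-1})(y)\big\}.
\end{equation*}
A \emph{profile} is a nondecreasing function $D:(0,\infty)\to[0,\infty)$. An instance \emph{has profile} $D$ if $\sum_{t=2}^T\nu_t(R)\le D(R)$ for all $R$. Only the global objective is restricted. The two usual budgets are
\begin{equation*}
D_T=\sum_{t=2}^T\nu_t(\infty),\qquad V_T=\sum_{t=2}^T\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\| .
\end{equation*}
They give the profiles $D(R)=D_T$ and $D(R)=2RV_T$. Our $D_T$ is at most twice that of \cite{YLW}, with equality after suitable constants are added to the $f_t$.

\subsection{Online Distributed Median Gradient Descent}

The algorithm, called ODMGD, takes an accuracy $\eps$ with $\eps^2\le L\Delta/32$ and an integer $\ell\ge1$. Let $b(\eps)=(\sigma/\eps)^q/N$, and let $m$ be the least of $\tau,2\tau,4\tau,\dots$ that is at least $b(\eps)$. Set
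\begin{equation}\label{par}
h=6\ell m\le12\ell\,(\tau+b(\eps)),\qquad K=\Big\lfloor\frac{L\Delta}{32\eps^2}\Big\rfloor\ge\frac{L\Delta}{64\eps^2}.
\end{equation}

Time is divided into \emph{stages} of $h$ rounds. During stage $k$, all agents hold the same state $z_k$, starting from $z_1=0$. A stage consists of $6\ell$ groups of $m$ rounds. For each group but the last, every agent averages its observations, and these averages are relayed through the network. Since $m\ge\tau$, all agents know the network-wide group means $y_1,\dots,y_{6\ell-1}$ when the stage ends. They take as $g_k$ the first $y_l$ that minimizes the median of $\|y_l-y_1\|,\dots,\|y_l-y_{6\ell-1}\|$.

Stages are collected into \emph{cycles}. If the current cycle began with stage $k_0$, then
\begin{equation}\label{alg}
z_{k+1}=\begin{cases}
0\ \text{ and a new cycle begins},&\text{if }\sum_{l=k_0}^k\|g_l\|^2>8L\Delta\ \text{ or }\ k-k_0+1=K,\\
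z_k-g_k/L,&\text{otherwise.}
\end{cases}
\end{equation}

\section{Main Results}\label{Sec3}

Assumptions \ref{a1}--\ref{a3} are in force throughout. We begin with two lemmas on ODMGD. Let $t_k$ be the first round of stage $k$. Let $w_k$ be the largest value of $\|\nabla f_s(z_k)-\nabla f_t(z_k)\|$ over rounds $s,t$ of this stage. Let $e_k$ be the median of the norms of the $6\ell-1$ group means of the noise. Put
\begin{equation*}
a_k=3(w_k+e_k),\qquad \cp(u)=\min\{u,L\Delta\}.
\end{equation*}

\begin{lemma}\label{lem:median}
For every round $t$ of stage $k$, $\|g_k-\nabla f_t(z_k)\|\le a_k$. Given the history before the stage, $\E e_k^{2\ell}\le(192\eps^2)^\ell$.
\end{lemma}

\textit{Proof:} See Appendix \ref{p:median}.

The reset rule keeps the states in a ball, and every early reset is paid for by drift inside that ball or by estimation error.

\begin{lemma}\label{lem:cycle}
Suppose that the instance has profile $D$, and let $R=\Delta/\eps$. If the first $n$ stages meet $Q$ cycles, then, with sums over $k\in[n]$,
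\begin{align}
\sum\|\nabla f_{t_k}(z_k)\|^2&\le2L\Delta Q+2LD(R)+\sum a_k^2,\label{c1}\\
L\Delta Q&\le L\Delta+64n\eps^2+LD(R)+\sum\cp(a_k^2),\label{c2}\\
\sum w_k^2&\le5LD(R).\label{c3}
\end{align}
\end{lemma}

\textit{Proof:} See Appendix \ref{p:cycle}.

\subsection{Upper Bound}

\begin{thm}\label{thm:upper}
Let $D$ be any profile, $\delta\in(0,1)$ and $\ell=\lceil\ln(1/\delta)\rceil$. Suppose that $\eps^2\le L\Delta/32$ and $\ell\,\Theta(\eps)\le T$, with $\Theta$ as in (\ref{Theta}). On every instance with profile $D$, in any dimension, ODMGD satisfies
\begin{equation*}
\NREG\le CT\eps^2
\end{equation*}
with probability at least $1-\delta$.
\end{thm}

\textit{Proof:} See Appendix \ref{p:upper}.

\begin{rem}
Relaying puts up to $N$ vectors in a message. One vector suffices if $\|\nabla f_{i,t}-\nabla f_t\|\le\zeta$ and the sequence is $B$-strongly connected, with doubly stochastic weights that are at least $\eta$ on edges and self-loops. Every entry of a product of $n_0$ consecutive weight matrices is then within $(1-\frac{\eta}{4N^2})^{n_0/B-2}$ of $1/N$ \cite{NOOT}. Choose $n_0$ so that this is at most $\min\{1,\eps/\zeta\}/N$. Each group mean is gossiped for $n_0$ rounds, and agent $1$ computes and broadcasts the next state. This doubles the noise weights at worst and adds a bias of at most $\eps$. So $2\eps$ becomes $5\eps$ in (\ref{mean}) below, and Theorem \ref{thm:upper} holds with $\tau+n_0$ in place of $\tau$.
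\end{rem}

\subsection{Lower Bounds}

Both lower bounds use random instances of one form. A hidden parameter $\omega$ determines the objectives $f_t$ and vector fields $v_t$ with $\|v_t\|\le\eps/32$. For a constant $\lambda$ independent of $\omega$, the vector $\nabla f_t(x)-\lambda x$ is bounded uniformly in $x,t,\omega$. We set
\begin{equation}\label{inst}
f_{i,t}(x)=f_t(x)+\langle u_{i,t},x\rangle,\qquad \xi_{i,t}=(\beta_{i,t}/\rho-1)\,v_t(x_{i,t}).
\end{equation}
The \emph{masks} are $u_{i,t}=\varsigma(Z_{i,t}-\frac1N\sum_jZ_{j,t})$, with standard Gaussian vectors $Z_{i,t}$, and they sum to zero. The \emph{coins} $\beta_{i,t}$ are Bernoulli with mean $\rho=\min\{1,1/(16Nb(\eps))\}$. The $Z_{i,t}$, the coins, $\omega$ and the seed are independent. The noise vanishes if $\rho=1$. Otherwise its $p$-th moment is at most $2\rho^{1-p}(\eps/32)^p\le\sigma^p$, so Assumption \ref{a1} holds.

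Let the transcript $\mathcal T_s$ consist of the seed and all coins, masks and observations of rounds up to $s$. The masks make recent observations useless.

\begin{lemma}\label{lem:mask}
Let $\gamma>0$ and let $\varsigma$ be large enough. Fix any algorithm and any $(i,t)$, and put $s=t-\ut$. There is a function $\tilde x$ of $\mathcal T_s$ and the later masks such that the laws of $(\omega,\mathcal T_s,x_{i,t})$ and $(\omega,\mathcal T_s,\tilde x)$ are within $\gamma$ in total variation.
\end{lemma}

\textit{Proof:} See Appendix \ref{p:mask}.

The first lower bound shows that $\Delta/\eps$ is the right radius.

\begin{thm}\label{thm:profile}
Let $D$ be any profile. Suppose that $\eps^2\le L\Delta$ and
\begin{equation*}
T\le\frac{LD(\Delta/\eps)}{\eps^2}\,(\ut+b(\eps)).
\end{equation*}
For every $d\ge1$ and every algorithm, there is an instance with profile $D$ on which $\NREG\ge cT\eps^2$ with probability at least $1/2$.
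\end{thm}

\textit{Proof:} See Appendix \ref{p:profile}.

The instances with $V_T\le V$ form only a small part of those with profile $2RV$. In high dimension they are nevertheless just as hard. Fix a nondecreasing $C^2$ function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$ and $\Gamma'\le2$. Let $\Phi(u)=\int_0^u\Gamma$. For an integer $K\ge1$, a vector $y=(y_0,\dots,y_K)$ and $j\in[K]$, put $r_j=\Gamma(y_0-j)$, $s_j=\Gamma(y_j-1)$ and $s_0=1$. Define
\begin{equation}\label{chain}
P_j(y)=\Phi(4r_js_{j-1}-1-y_j),\qquad H(y)=\sum_{j=1}^K\big(P_j(y)+4r_j(1-s_{j-1})\big).
\end{equation}
Unlike the chain of \cite{Carmon}, $H$ is minimal and flat at the origin. Any number of copies can therefore be hidden in one function without increasing $\Delta$. A tilt along $y_0$ opens the gates $r_j$ and activates one copy.

\begin{lemma}\label{lem:chain}
We have $H\ge0=H(0)$, $|\partial_jH|\le9$ for all $j$, and $\|\nabla^2H\|\le C$. If $y_K\le1$, the gradient of $H(y)-y_0+\|y\|^2/(200K)$ has norm at least $1/20$.
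\end{lemma}

\textit{Proof:} See Appendix \ref{p:chain}.

\begin{thm}\label{thm:tilt}
Let $V\ge0$. Suppose that $\eps^2\le L\Delta$ and
\begin{equation*}
T\le\frac{L\Delta(1+V/\eps)}{\eps^2}\,(\ut+b(\eps)).
\end{equation*}
If $d$ is large enough, then for every algorithm there is an instance with
\begin{equation*}
f_t(x)=F(x)+\langle\theta_t,x\rangle,\qquad\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|\le V,
\end{equation*}
on which $\NREG\ge cT\eps^2$ with probability at least $1/2$. The required dimension is polynomial in $N$, $T$, $L\Delta/\eps^2$ and $V/\eps$.
\end{thm}

\textit{Proof:} See Appendix \ref{p:tilt}.

In both theorems each local cost is $L$-smooth, and the algorithm may know the graphs and all parameters. With $\ut$ replaced by $1$ no masks are needed, so the noise terms persist when all agents have the same cost.

Define the \emph{minimax regret} of a class as the infimum of all $\varrho$ such that, in every dimension, some algorithm has $\Pb(\NREG\le\varrho)\ge2/3$ on every instance of the class.

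\begin{corollary}\label{cor:minimax}
For any profile $D$, let $\eps_T=\inf\{\eps:\Theta(\eps)\le T\}$. The minimax regret $\mathcal R$ of the instances with profile $D$ satisfies
\begin{equation}\label{minimax}
c\,\frac{\ut}{\tau}\,T\min\{\eps_T^2,L\Delta\}\le\mathcal R\le C\,T\min\{\eps_T^2,L\Delta\}.
\end{equation}
If $D(\Delta/\eps_T)\ge\Delta$, the lower bound holds already for $d=1$. If the profile $D^{(T)}$ depends on $T$ and all other parameters are fixed, then $\mathcal R=o(T)$ if and only if $D^{(T)}(R)=o(T)$ for every fixed $R$.
\end{corollary}

\textit{Proof:} For $u\ge1$ we have $\Theta(u\eps)\le\Theta(\eps)/u^2$. For the upper bound, use Theorem \ref{thm:upper} with $\delta=1/3$ and $\eps=2\eps_T$, or stay at the origin if $\eps^2>L\Delta/32$. For the lower bound, take $\eps=\sqrt{\ut/(8\tau)}\min\{\eps_T,\sqrt{L\Delta}\}$. Then $(\ut/\tau)\Theta(\eps)\ge2T$. So Theorem \ref{thm:profile} applies if $D(\Delta/\eps)\ge\Delta$, and Theorem \ref{thm:tilt} applies with $V=0$ otherwise.

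By (\ref{minimax}), $\mathcal R=o(T)$ means that for each $\eps$ we eventually have $\Theta(\eps)\le T$. This holds if $D^{(T)}(R)=o(T)$ for all $R$. Conversely, for $\eps\le\Delta/R$, the inequality $\Theta(\eps)\le T$ gives $D^{(T)}(R)\le T\eps^2/L$. \hfill$\square$

\begin{corollary}\label{cor:rates}
Let $\ut\ge\tau/2$ and $\mathcal S(X)=\tau LX+T\big(\frac{\sigma^qLX}{NT}\big)^{\frac{2p-2}{3p-2}}$. Up to absolute constants, the minimax regret is the smaller of $L\Delta T$ and
\begin{align}
&\mathcal S(\Delta+\bar D)&&\text{for the class }D_T\le\bar D,\label{rateD}\\
&\mathcal S(\Delta)+T^{\frac13}(\tau L\Delta V)^{\frac23}+T\Big(\frac{\sigma^qL\Delta V}{NT}\Big)^{\frac{2p-2}{4p-3}}&&\text{for the class }V_T\le V.\label{rateV}
\end{align}
\end{corollary}

\textit{Proof:} For the profiles $\bar D$ and $2RV$, the function $\Theta$ is a sum of at most four powers of $1/\eps$, each of degree at least two. So $\eps_T$ is within a factor of two of the largest $\eps$ at which one of them equals $T$. This gives the two expressions. For the class $V_T\le V$, the $\eps$ chosen in the previous lower bound satisfies the condition of Theorem \ref{thm:tilt}. \hfill$\square$

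\begin{rem}
Rate (\ref{rateD}) is the static rate with the gap increased by the variation. For $\bar D\ge\Delta$ it is optimal on the real line, whereas the static lower bounds \cite{Arjevani,Zhang} use high dimension. Rate (\ref{rateV}) is not of this kind, because the effective gap $\Delta V/\eps$ grows as the accuracy improves.
\end{rem}

\subsection{Unknown Variation}

Theorem \ref{thm:upper} uses the profile to choose $\eps$. Watching the progress of the algorithm is not enough to choose $\eps$ from data, since a long stage can average away a large oscillating gradient. We therefore monitor all shorter time scales as well.

Let $M$ and $A\ge2$ be absolute constants, fixed in the proof. \emph{Level} $j\ge0$ means ODMGD with $\ell=1$ and $\eps_j=A^{-j}\sqrt{L\Delta/32}$. Its stage length $h_j$ divides $h_{j+1}$. Cut time into consecutive \emph{$j$-blocks} of $h_j$ rounds. \emph{Adaptive ODMGD} starts at level $\lceil\log_AT\rceil$ with counters $S_j=0$, and follows two rules.

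(a) For each $j\ge1$ not above the current level, when a $j$-block ends, compute its median estimate $g$ as if it were a stage of level $j$. Add $h_j\cp(\|g\|^2)$ to $S_j$.

(b) If $S_j>MT\eps_j^2$ for such a $j$, we say that counter $j$ \emph{fires}. Take the smallest $j$ that fires and start level $j-1$ from the origin.

This algorithm uses $T,L,\Delta,\sigma,p,N$ and $\tau$ only. Let $\CREG$ be the regret with each squared gradient norm $u$ replaced by $\cp(u)$.

\begin{thm}\label{thm:adaptive}
Let $\delta\in(0,1)$, and suppose that $\eps>0$ satisfies
\begin{equation}\label{adapt}
\frac{L}{\eps^2}\Big(\Delta\big(1+\ln\tfrac1\delta\big)+\min\Big\{D_T,\frac{2\Delta V_T}\eps\Big\}\Big)(\tau+b(\eps))\le T .
\end{equation}
Then adaptive ODMGD satisfies $\CREG\le CT\eps^2$ with probability at least $1-\delta$.
\end{thm}

\textit{Proof:} See Appendix \ref{p:adaptive}.

\begin{rem}
The proofs of Theorems \ref{thm:profile} and \ref{thm:tilt} count states with gradient norm at least $c\eps$, so they also bound $\CREG$. Thus Theorem \ref{thm:adaptive} is optimal at constant confidence for both classes of Corollary \ref{cor:rates} at once. If $\|\nabla f_t\|\le B_g$, then $\NREG\le\max\{1,B_g^2/(L\Delta)\}\CREG$. For fixed problem constants, (\ref{old}) then improves to
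\begin{equation*}
\mathcal O\big(T^{\frac p{3p-2}}(1+D_T+\log\tfrac1\delta)^{\frac{2p-2}{3p-2}}\big),
\end{equation*}
which is sublinear whenever $D_T=o(T)$.
\end{rem}

\section{Examples}\label{Sec4}

\subsection{A Moving Target}

Let sensor $i$ have the cost $f_{i,t}(x)=\frac12\langle d_i,x-c_t\rangle^2+\psi(x)$. Here $d_i$ is a unit vector, the target $c_t$ stays in a bounded region, and $\psi\ge0$ is a smooth non-convex penalty. If the $d_i$ span $\R^d$, then $D_T=\infty$ once the target moves, so (\ref{old}) gives nothing. On the other hand, $V_T\le C_T:=\sum_t\|c_t-c_{t-1}\|$. For a fixed network, (\ref{rateV}) gives the regret $\mathcal O(T^{\frac{2p-1}{4p-3}}(1+C_T)^{\frac{2p-2}{4p-3}})$. This is sublinear for every sublinear path length.

\subsection{Descent without Resets}

\begin{thm}\label{thm:fail}
Consider a deterministic algorithm on $\R$. Suppose that, when all observed gradients equal $-1$, the agents hold common states $0=x_1\le x_2\le\cdots$. Then there is a noiseless instance with $L=5$, $\Delta=1$ and $|f_t'|\le1$ such that, for all $T$,
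\begin{equation*}
V_T\le2\pi\ln(1+x_T),\qquad\NREG=T .
\end{equation*}
\end{thm}

\textit{Proof:} Let $F(u)=\frac4{3\pi}\sin^2(3\pi u/4)$ on $[0,4/3]$, and $F=0$ elsewhere. On that interval $F'(u)=\sin(3\pi u/2)$. Give every agent the cost $f_t(x)=s_tF((x+1)/s_t)$, where $s_t=1+x_t$. This function is nonnegative, $1$-Lipschitz and $5$-smooth, and $f_t(0)\le1$. Since $f_t'(x_t)=F'(1)=-1$, the states are indeed $x_t$, and the regret is $T$. Finally, $|\partial_sF'(y/s)|\le2\pi/s$ for all $y$ and almost all $s$. Integrating from $s_1=1$ to $s_T$ bounds $V_T$. \hfill$\square$

The algorithm of \cite{YLW}, with step sizes $\eta_t$ and clipping levels $\lambda_t$, has $x_{t+1}=x_t+\eta_t\min\{1,\lambda_t\}$. For any bounded step sizes, it therefore has linear regret with $V_T=\mathcal O(\log T)$. The state slides down a hill that keeps growing under it. On the same instance, ODMGD has regret $\mathcal O(T^{1/3}\log^{2/3}T)$.

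\section{Conclusion}\label{Sec5}

Tracking stationary points to accuracy $\eps$ depends on the drift only through its total variation on the ball of radius $\Delta/\eps$. This determines the minimax regret for every variation profile, gives an exact condition for sublinear regret, and yields the optimal exponents under gradient variation.

Some cases remain open. Theorem \ref{thm:tilt} needs high dimension, so the rate under gradient variation in a fixed dimension is not determined. The bounds in (\ref{minimax}) differ on networks with $\ut\ll\tau$. We also do not claim that the dependence on $\delta$ is optimal.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:median}}\label{p:median}

At least $3\ell$ of the $6\ell-1$ group means lie within $u=w_k+e_k$ of $\nabla f_t(z_k)$. Each of them has median distance at most $2u$. Hence at least $3\ell$ group means lie within $2u$ of $g_k$. The two majorities intersect, which gives the first claim.

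We use the von Bahr--Esseen inequality in Euclidean space (see \cite{Hubler}): martingale differences satisfy $\E\|\sum_l\xi_l\|^p\le2\sum_l\E\|\xi_l\|^p$ for $p\in[1,2]$. Given the history before a group, its mean noise $\bar\xi$ thus satisfies
\begin{equation}\label{mean}
\E\|\bar\xi\|\le2\sigma(Nm)^{-1/q}\le2\eps .
\end{equation}
If $e_k>u$, then $\|\bar\xi\|>u$ in at least $3\ell$ groups. There are at most $4^{3\ell}$ choices of these groups. Applying Markov's inequality to them in turn gives $\Pb(e_k>u)\le(8\eps/u)^{3\ell}$. Therefore
\begin{equation*}
\E e_k^{2\ell}\le(8\eps)^{2\ell}\Big(1+\int_1^\infty s^{-3/2}ds\Big)\le(192\eps^2)^\ell .\tag*{$\square$}
\end{equation*}

\subsection{Proof of Lemma \ref{lem:cycle}}\label{p:cycle}

A cycle contains fewer than $K$ descent steps, and the estimates used in them satisfy $\sum\|g_l\|^2\le8L\Delta$. By the Cauchy--Schwarz inequality, $\|z_k\|\le\sqrt{8KL\Delta}/L\le R/2$.

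Consider a cycle, possibly unfinished, with stages $k_0,\dots,k_1$. Write $\nabla_k=\nabla f_{t_k}(z_k)$ and $\phi_k=f_{t_k}-f_{t_k}(0)$. For $k_0\le k<k_1$, smoothness and the definition of $\nu_t$ give
\begin{align*}
\phi_k(z_{k+1})&\le\phi_k(z_k)-\frac{\|\nabla_k\|^2-\|g_k-\nabla_k\|^2}{2L},\\
\phi_{k+1}(z_{k+1})&\le\phi_k(z_{k+1})+\sum_{t_k<t\le t_{k+1}}\nu_t(R).
\end{align*}
At the two ends, $\phi_{k_0}(z_{k_0})=0$ and $-\Delta\le\inf\phi_{k_1}\le\phi_{k_1}(z_{k_1})-\|\nabla_{k_1}\|^2/(2L)$. Let $D'$ be the sum of $\nu_t(R)$ over the rounds of the cycle after its first. Adding these inequalities and using Lemma \ref{lem:median},
\begin{equation}\label{onecycle}
\sum_{k=k_0}^{k_1}\|\nabla_k\|^2\le2L\Delta+2LD'+\sum_{k=k_0}^{k_1}a_k^2 .
\end{equation}
Summing over cycles proves (\ref{c1}).

If the cycle ends by the first condition in (\ref{alg}), then (\ref{onecycle}) gives
\begin{equation*}
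8L\Delta<2\sum\|\nabla_k\|^2+2\sum a_k^2\le4L\Delta+4LD'+4\sum a_k^2 .
\end{equation*}
Hence $L\Delta\le LD'+\sum\cp(a_k^2)$, the inequality being trivial if some $a_k^2$ exceeds $L\Delta$. At most $n/K$ cycles end by the second condition, and at most one is unfinished. Since $L\Delta/K\le64\eps^2$, this proves (\ref{c2}).

For (\ref{c3}), take rounds $s<t$ of stage $k$. Put $\psi=f_t-f_s$ and $g=\nabla\psi(z_k)$. Since $LR\ge4\sqrt{2L\Delta}$, we have $\|g\|\le2\sqrt{2L\Delta}+LR\le\frac32LR$. So $z_k+g/(3L)$ lies in the ball of radius $R$. As $\psi$ is $2L$-smooth,
\begin{equation*}
\frac{2\|g\|^2}{9L}\le\psi\Big(z_k+\frac g{3L}\Big)-\psi(z_k)\le\sum_{s<t'\le t}\nu_{t'}(R).
\end{equation*}
Maximize over $s,t$ and sum over stages. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}\label{p:upper}

By (\ref{par}) and the hypothesis, $hL(\Delta+D(R))\le12T\eps^2$, where $R=\Delta/\eps$. In particular $h\le T$, so $n=\lceil T/h\rceil$ satisfies $nh\le2T$. Complete the last stage by repeating the costs of round $T$ without noise. Lemma \ref{lem:cycle} and $a_k^2\le18(w_k^2+e_k^2)$ give
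\begin{equation*}
\NREG\le2h\sum_{k=1}^n\big(\|\nabla f_{t_k}(z_k)\|^2+w_k^2\big)\le Ch\Big(L\Delta+LD(R)+n\eps^2+\sum_{k=1}^ne_k^2\Big).
\end{equation*}
By Lemma \ref{lem:median} and Minkowski's inequality, $\E(\sum_ke_k^2)^\ell\le(192n\eps^2)^\ell$. So $\sum_ke_k^2\le576n\eps^2$ with probability at least $1-3^{-\ell}\ge1-\delta$. On this event the regret is at most $CT\eps^2$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:mask}}\label{p:mask}

Each observation has the form $\lambda x_{j,t'}+u_{j,t'}+o_{j,t'}$, where $\|o_{j,t'}\|\le M_0$ for some $M_0$ independent of $\varsigma$. For $s<t'<t$, let $I_{t'}$ be the set of agents $j$ such that $(j,t')$ reaches $(i,t)$. By the definition of $\ut$, this is a proper subset of $[N]$. The Gaussian vector $(u_{j,t'})_{j\in I_{t'}}$ therefore has covariance at least $\varsigma^2/N$ times the identity.

Reaching is transitive. So $x_{i,t}$ and the states at these pairs are determined, round by round, by $\mathcal T_s$ and the earlier observations at these pairs. Define $\tilde x$ by the same recursion with the terms $o_{j,t'}$ deleted for $t'>s$.

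Now condition on $\omega$, $\mathcal T_s$ and all coins. Given the same earlier observations, the deletion shifts the mean of the observations of one round by at most $\sqrt NM_0$. This changes their law by at most $NM_0/\varsigma$ in total variation. Coupling round by round gives a total of at most $TNM_0/\varsigma$, which is below $\gamma$ for large $\varsigma$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:profile}}\label{p:profile}

For both lower bounds, it suffices to build a random instance such that
\begin{equation}\label{goal}
\Pb\big(\|\nabla f_t(x_{i,t})\|<c\eps\big)\le1/4\qquad\text{for all }i,t .
\end{equation}
Indeed, by Markov's inequality, with probability at least $1/2$ at least half of the $NT$ states then have gradient norm at least $c\eps$. By averaging, this remains true for some fixed value of $\omega$ and the masks.

We use only the first coordinate, so let $d=1$. Put $b=b(\eps)$, $R=\Delta/\eps$, $\alpha=\eps/32$ and $w=\alpha/L$. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(x)=\max\{-\alpha,\min\{Lx,\alpha\}\}$. Cut time into epochs of $n=\ut+\lfloor b\rfloor\ge(\ut+b)/2$ rounds. Let the $\omega_k$ be independent and uniform on $[16]$. In epoch $k$, use (\ref{inst}) with
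\begin{equation*}
f_t(x)=\psi(x-R-2w\omega_k),\qquad v_t=f_t',\qquad\lambda=0 .
\end{equation*}

The gap at the origin is at most $\alpha(R+32w)\le\Delta$. All these functions have slope $-\alpha$ on $(-\infty,R]$, so $\nu_t(R')=0$ for $R'\le R$. A change of epoch has $\nu_t(\infty)\le60\alpha w$. There are at most $T/n\le2LD(R)/\eps^2$ changes, so their total is at most $D(R)$. Since $D$ is nondecreasing, the instance has profile $D$.

Fix $t$ in epoch $k$. The transcript $\mathcal T_{t-\ut}$ covers at most $\lfloor b\rfloor$ rounds of this epoch. With probability at least $1-Nb\rho\ge15/16$, all coins in those rounds are zero. The corresponding observations then equal the masks, so $\omega_k$ is uniform given the transcript and $\tilde x$. The set where $|f_t'|<\alpha$ is an open interval, and these intervals are disjoint for the $16$ values of $\omega_k$. Lemma \ref{lem:mask} with $\gamma=1/8$ gives $\Pb(|f_t'(x_{i,t})|<\alpha)\le\frac1{16}+\frac1{16}+\frac18$. This is (\ref{goal}). \hfill$\square$

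\subsection{Proof of Lemma \ref{lem:chain}}\label{p:chain}

Every term of (\ref{chain}) is nonnegative and vanishes at the origin. Put $\phi_j=\Gamma(4r_js_{j-1}-1-y_j)\in[0,1]$. Then
\begin{align*}
\partial_0H&=4\sum_{j=1}^K\Gamma'(y_0-j)\,(s_{j-1}\phi_j+1-s_{j-1}),\\
\partial_jH&=-\phi_j-4r_{j+1}\Gamma'(y_j-1)(1-\phi_{j+1}),\qquad j\in[K],
\end{align*}
where the last term is absent for $j=K$. Only $j=\lfloor y_0\rfloor$ can contribute to the sum. So all partial derivatives are at most $9$ in absolute value. For the same reason, the Hessian has bounded entries and at most four nonzero entries in each row. Hence its norm is bounded.

Suppose that $y_K\le1$ and that the gradient in the statement has norm less than $1/20$. Its $j$-th coordinate gives $\phi_j<\frac1{20}+\frac{y_j}{100K}$. Since $\phi_j>0$ forces $y_j<3$, we get $\phi_j\le0.08$ for all $j$.

If $r_j=s_{j-1}=1$, then $\phi_j<1$ forces $y_j>2$, and so $s_j=1$. By induction, $s_j=1$ for all $0\le j\le K$ with $j+1\le y_0$. As $s_K=0$, it follows that $y_0<K+1$. It also follows that the only possible term of $\partial_0H$ has $s_{j-1}=1$, so that $\partial_0H\le0.64$. Coordinate $0$ of the gradient is thus at most $0.64-1+0.02<-1/20$, a contradiction. \hfill$\square$

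\subsection{Proof of Theorem \ref{thm:tilt}}\label{p:tilt}

\emph{The objectives.} In this proof, let $b=b(\eps)$, $X=L\Delta/\eps^2\ge1$, $K=\lceil8X\rceil$ and $J=1+\lfloor V/\eps\rfloor$. Cut time into at most $J$ epochs of length
\begin{equation*}
n=\lceil T/J\rceil\le3X(\ut+b).
\end{equation*}
Let $\omega$ be a uniformly random injection from $[J]\times\{0,\dots,K\}$ to $[d]$, where $d\ge2J(K+1)$. For $x\in\R^d$, write $x^{(k)}=(x_{\omega(k,0)},\dots,x_{\omega(k,K)})$. The function $\bar H(x)=\sum_{k=1}^JH(x^{(k)})$ has a bounded Hessian and is $G$-Lipschitz, where $G=9\sqrt{J(K+1)}$. Put $R_1=100K(5G+2)$ and $\chi(x)=1-\Gamma(\|x\|/R_1-1)$. Define
\begin{equation*}
U_k(x)=\chi(x)\bar H(x)+\frac{\|x\|^2}{200K}-x_{\omega(k,0)} .
\end{equation*}

On the support of $\chi$, we have $0\le\bar H\le2GR_1$, $\|\nabla\chi\|\le2/R_1$ and $\|\nabla^2\chi\|\le C/R_1^2$. Hence $\|\nabla(\chi\bar H)\|\le5G$, and $U_k$ is $L_0$-smooth for an absolute constant $L_0$. Also $U_k(0)=0$ and $U_k\ge-50K$. Lemma \ref{lem:chain} and the choice of $R_1$ give
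\begin{equation}\label{large}
\|\nabla U_k(x)\|\ge1/20\qquad\text{if }|x_{\omega(k,K)}|\le1\ \text{ or }\ \|x\|\ge R_1 .
\end{equation}

Let $\alpha=c_0\eps$, for a small absolute constant $c_0$. In epoch $k$, take
\begin{equation*}
f_t(x)=\frac{\alpha^2L_0}L\,U_k\Big(\frac{Lx}{\alpha L_0}\Big).
\end{equation*}
This function is $L$-smooth, and its gap is at most $450L_0c_0^2\Delta\le\Delta$. Only its linear term changes with time, by a total of at most $\sqrt2\alpha(J-1)\le V$. From now on, states are written in the rescaled variable, in which the gradient of $f_t$ is $\alpha\nabla U_k$.

\emph{The noise.} In epoch $k$, let $j(x)$ be the largest $j\in[K]$ with $|x_{\omega(k,j)}|>1$, or $0$ if there is none. In (\ref{inst}), let $v_t(x)$ be the gradient at $x$ of $\alpha\chi(\cdot)P_j((\cdot)^{(k)})$ with $j=j(x)+1$. Let $v_t(x)=0$ if $j(x)=K$. Since $\|\nabla P_j\|\le C$ and $P_j(x^{(k)})\le3+\|x\|$, we have $\|v_t\|\le C\alpha\le\eps/32$. Lemma \ref{lem:mask} applies, with $\lambda$ coming from the quadratic term.

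\emph{Disclosed indices.} Within each epoch, define a counter from the coins alone by
\begin{equation*}
\kappa_t=\min\big\{K,\ \max\{\kappa_{t-1},\ \kappa_{t-\ut}+\max_i\beta_{i,t}\}\big\},
\end{equation*}
where values before the epoch are read as $0$. For $t$ in epoch $k$, let $\mathcal I_t$ consist of all pairs $(k',j)$ with $k'<k$, together with $(k,0),\dots,(k,\kappa_t)$. For $t\le0$, let $\mathcal I_t$ be empty. These sets increase with $t$.

If $\ut\ge b$, then $\kappa_t\le\lceil n/\ut\rceil\le7X<K$. If $\ut<b$, we bound $\kappa_t$ by the number of nonzero coins in the epoch, whose mean is $nN\rho\le3X/8$. In both cases,
\begin{equation}\label{slow}
\Pb(\kappa_t=K)\le1/16 .
\end{equation}

Call a state $x$ of round $t$ \emph{legal} if $\|x\|\ge2R_1$, or if $|x_{\omega(\iota)}|\le1$ for every pair $\iota\notin\mathcal I_{t-\ut}$. We claim that the observation at a legal state is determined by the state, its coin, its mask and the restriction of $\omega$ to $\mathcal I_t$.

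If $\|x\|\ge2R_1$, the observation involves only $\omega(k,0)$. Otherwise, the copies of $H$ for later epochs vanish at $x$, together with their gradients. In the current copy, $j(x)\le\kappa_{t-\ut}$. For $j\ge j(x)+2$, both $s_{j-1}$ and $P_j$ vanish with their gradients. The coordinate $\omega(k,j(x)+1)$ thus enters only through $P_{j(x)+1}$. The noise cancels this term when the coin is zero. When the coin is one, this coordinate is covered by $\mathcal I_t$. The claim follows.

\emph{All states are legal with high probability.} Let $E_s$ be the event that all states up to round $s$ are legal. It is determined by $(\omega,\mathcal T_s)$. Fix $(i,t)$, put $s=t-\ut$, and take $\tilde x$ from Lemma \ref{lem:mask}. By the claim and induction over rounds, on $E_s$ the vector $\tilde x$ equals a function $x'$ of the seed, the coins, the masks and $\omega|_{\mathcal I_s}$.

Given these variables, each remaining value of $\omega$ is uniform on at least $d/2$ coordinates. If $\|x'\|<2R_1$, at most $4R_1^2$ coordinates of $x'$ exceed $1$ in absolute value. Hence
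\begin{equation*}
\Pb(E_s\text{ holds and }x_{i,t}\text{ is illegal})\le\gamma+\frac{8J(K+1)R_1^2}d .
\end{equation*}
Take $\gamma=1/(32NT)$ and $d\ge256\,NTJ(K+1)R_1^2$. A union bound over the earliest illegal state gives $\Pb(E_T)\ge15/16$.

If $E_T$ holds and $\kappa_t<K$, then (\ref{large}) gives $\|\nabla f_t(x_{i,t})\|\ge\alpha/20$. Together with (\ref{slow}), this proves (\ref{goal}). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:adaptive}}\label{p:adaptive}

If $\eps>\eps_2$, the claim follows from $\CREG\le TL\Delta$. Otherwise, let $j^*\ge2$ be the largest index with $\eps_{j^*}\ge\eps$. Condition (\ref{adapt}) gives $A^{2j^*}\le T$, so the algorithm starts at a level of at least $j^*$. The instance has profile $D(R)=\min\{D_T,2RV_T\}$. By (\ref{par}) and (\ref{adapt}), for $j\le j^*$,
\begin{equation}\label{star}
h_jL\big(\Delta(1+\ln\tfrac1\delta)+D(\Delta/\eps_j)\big)\le12A^{-2(j^*-j)}T\eps_j^2 .
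\end{equation}

\emph{Errors at each scale.} Define $e$ for each complete $j$-block as for a stage. It depends only on the noise. The variables $Y=\cp(e^2)/(L\Delta)$ lie in $[0,1]$, so conditionally $\E\exp(Y)\le\exp(2\E Y)$. Put $\delta_j=2^{j-j^*-1}\delta$. Lemma \ref{lem:median}, Markov's inequality and (\ref{star}) show that, with probability at least $1-\delta_j$,
\begin{equation*}
h_j\sum\cp(e^2)\le384T\eps_j^2+h_jL\Delta\ln(1/\delta_j)\le396T\eps_j^2 .
\end{equation*}
With probability at least $1-\delta$ this holds for all $1\le j\le j^*$. We work on that event.

On $j$-blocks with a constant state, define $w$ and $a$ as for a stage. A $2L$-smooth function $\psi$ satisfies $\|\nabla\psi\|^2\le4L(\sup\psi-\inf\psi)$. Also $\cp(w^2)\le\sqrt{L\Delta}\,w$. Summing over these blocks gives
\begin{equation*}
\sum\cp(w^2)\le\min\{4LD_T,\sqrt{L\Delta}\,V_T\}\le4LD(\Delta/\eps_j).
\end{equation*}
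Consequently,
\begin{equation}\label{err}
h_j\sum\cp(a^2)\le C_1T\eps_j^2,\qquad C_1=18(396+48).
\end{equation}
By Lemma \ref{lem:median}, in each round $t$ of such a block with state $z$,
\begin{equation}\label{compare}
\begin{aligned}
\cp(\|\nabla f_t(z)\|^2)&\le2\cp(\|g\|^2)+2\cp(a^2),\\
\cp(\|g\|^2)&\le2\cp(\|\nabla f_t(z)\|^2)+2\cp(a^2).
\end{aligned}
\end{equation}
Since the blocks are nested, the state is constant on $j$-blocks as long as the level is at least $j$.

\emph{Regret before a low counter fires.} Let $t_0$ be the first round at whose end a counter $j<j^*$ fires, or $T$ if there is none. The rounds up to $t_0$ form two periods. In the first the level is at least $j^*$. In the second, which may be empty, it equals $j^*-1$.

In the first period, $S_{j^*}$ exceeds its threshold by at most $h_{j^*}L\Delta$. An incomplete $j^*$-block also costs at most $h_{j^*}L\Delta$. By (\ref{star})--(\ref{compare}), the capped regret of this period is at most $(2M+2C_1+36)T\eps_{j^*}^2$.

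In the second period, put $j=j^*-1$. Each cycle has $\sum\cp(\|g_k\|^2)\le9L\Delta$. If the complete stages meet $Q$ cycles, the capped regret is at most
\begin{equation*}
18h_jL\Delta Q+2C_1T\eps_j^2+h_jL\Delta\le C_2T\eps_j^2,
\end{equation*}
by (\ref{c2}), (\ref{star}) and (\ref{err}). The constant $C_2$ does not depend on $A$ or $M$.

Choose $M=2(C_1+C_2+1)$, and then $A\ge2$ with $A^2\ge2M+2C_1+36$. The capped regret up to $t_0$ is then at most $(C_2+1)T\eps_{j^*-1}^2$.

\emph{No low counter fires.} For $1\le j<j^*$, (\ref{err}) and the second line of (\ref{compare}) show that, at the end of round $t_0$,
\begin{equation*}
S_j\le2(C_2+1)T\eps_{j^*-1}^2+2C_1T\eps_j^2\le MT\eps_j^2 .
\end{equation*}
So no such counter fires, and $t_0=T$. Since $\eps_{j^*-1}\le A^2\eps$, the theorem follows. \hfill$\square$

\end{document}
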